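# The Largest Bisection Width of Twisted Tori and Lattice Networks, up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional torus with $N$ nodes has bisection width at most $3N^{1-1/d}$. Twisting the wrap-around links can increase this value without changing the degree, and we determine by how much. For all $N\ge2$ and $d\ge3$, the largest bisection width of a twisted torus (an abelian Cayley multigraph with $d$ generators) is $\Theta(dN^{1-1/d})$, with absolute constants. This order is attained by circulants in which every set of at most $N/2$ nodes expands as well as in the infinite grid, up to an absolute constant. We then consider any fixed connected translation-invariant network of finite degree on $\mathbb Z^d$, $d\ge2$, with arbitrary link capacities. For every large enough prime $N$, it has an $N$-node quotient that keeps at least $1/20$ of its expansion at all sizes up to $N/2$. The best bisection width of these quotients lies between $(\frac1{2e}-o(1))\,\omega N^{1-1/d}$ and $2\omega N^{1-1/d}$, where $\omega$ is the least wire length per node of a linear layout of unit density.

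## 1 Introduction

The bisection width limits the traffic that two halves of a network can exchange, and it is a standard criterion for choosing a topology. For the multidimensional torus its value was a question of Leighton, answered by Arjona Aroca and Fernández Anta [3]. Their formula shows that the torus uses its links poorly. A node has $2d$ links, but the bisection width is at most $3N^{1-1/d}$, because a cut can cross one dimension and almost ignore the others.

The torus is only one way of closing the infinite grid into a finite network. The other quotients by translations are the *twisted tori*. They have been proposed as interconnection networks [8], and they are used in supercomputers to increase the bisection bandwidth [14]. They are generally not Cartesian products, so the bounds of [3] do not apply to them.

This paper asks how large the bisection width can be made by choosing the wrap-around. We answer the question up to an absolute constant. For the grid the answer covers every size and every dimension $d\ge3$. For any other fixed pattern of links it covers all large prime sizes.

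### 1.1 Related work

Azizoğlu and Eğecioğlu [4] found the bisection width of arrays. Arjona Aroca and Fernández Anta [3] extended their method to other products, using the congestion of a complete graph embedded in each factor. For a torus with sides $k_1\ge\dots\ge k_d\ge3$ they obtained $2\sum_{i\le\alpha}\prod_{j>i}k_j$, where $\alpha$ is the first index of an even side, or $d$ if there is none. This is at most $3N/k_1\le3N^{1-1/d}$. Diskin and Samotij [9] proved an isoperimetric inequality for arbitrary products. Barber and Erde [6] solved the asymptotic isoperimetric problem for infinite Cayley graphs of $\mathbb Z^d$.

For abelian Cayley graphs with a fixed number $d$ of generators, the exponent $1-1/d$ is known. Blackburn [7] found node bisectors of size $c(d)N^{1-1/d}$ and showed that the exponent is optimal. Mans and Shparlinski [17] studied bisections of random circulants of fixed degree. At the other extreme, random Cayley graphs are expanders once $d$ is a large enough multiple of $\log N$ [2].

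The best lower bounds that we know between these extremes come from eigenvalues. The normalized spectral gap is always $O(N^{-2/d})$ [12], and random circulants attain this order [13]. The eigenvalue bound [1] then gives bisection width $\Omega(dN^{1-2/d})$. The Buser inequality for abelian Cayley graphs [15, 20] gives $\Omega(\sqrt d\,N^{1-1/d})$. See [10] for algorithmic uses of that inequality, and [19] for its counterpart on flat Riemannian tori. Our results show that these two bounds fall short by factors of order $N^{1/d}$ and $\sqrt d$, respectively.

### 1.2 Contributions

We first prove a lower bound on the cuts of any abelian Cayley network (Theorem 1). It replaces each term of a Laplacian eigenvalue by a logarithm at an adjustable scale. Together with a general upper bound (Theorem 2), it gives two main results.

**Twisted tori (Theorems 3 and 4).** For every $N\ge2$ and $d\ge3$ there is a circulant with $d$ generators in which
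$$|\partial A|\ge c\,d\,|A|^{1-1/d}\qquad\text{whenever }|A|\le N/2,$$
where $c>0$ is absolute. No twisted torus beats this by more than an absolute factor at any of these sizes. Twisting therefore gains a factor of order $d$ over the best product torus. Random generators work with probability at least $1-e^{-d/12}$, and suitable generators can also be found deterministically.

**General meshes (Theorem 5).** Fix any connected translation-invariant network of finite degree on $\mathbb Z^d$, $d\ge2$. For all large primes $N$ it has an $N$-node quotient whose expansion profile, up to size $N/2$, is within a factor $20$ of that of the infinite network. This factor does not depend on the dimension, the links or their capacities. The best bisection width is $\Theta(\omega N^{1-1/d})$, where $\omega$ is the wire length of Definition 3.

Table 1 collects the bounds. We have not tried to optimize the constants.

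**Table 1.** Bisection width of networks with $N$ nodes.

| Network | Range | Lower bound | Upper bound |
|---|---|---|---|
| Product torus [3] | sides at least 3 | | $3N^{1-1/d}$ |
| Best twisted torus | $N\ge2$, $d\ge3$ | $\frac d{2592}\lfloor N/2\rfloor^{1-1/d}$ | $12d\lfloor N/2\rfloor^{1-1/d}$ |
| Almost every circulant | $N$ prime, $N,d\to\infty$ | $(\frac1{2e}-o(1))\,dN^{1-1/d}$ | $2dN^{1-1/d}$ |
| Best quotient of a fixed mesh | $d\ge2$, prime $N\to\infty$ | $(\frac1{2e}-o(1))\,\omega N^{1-1/d}$ | $2\omega N^{1-1/d}$ |

We also show that the two tools which settle the product torus are no longer exact after twisting. For $N\ge3^d$, congestion bounds miss the whole factor $d$. For primes $N\ge d^d$ with $d\to\infty$, the best flat cut of almost every circulant is not even asymptotically optimal.

Section 2 gives the definitions and Section 3 the general bounds. Sections 4 and 5 treat twisted tori and general meshes. Section 6 examines congestion and flat cuts, and Section 7 concludes.

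## 2 Definitions

### 2.1 Graphs and bisections

Networks are undirected, and may have loops and parallel links. For a finite set $A$ of nodes, $|\partial A|$ is the total capacity of the links with exactly one end in $A$. The *bisection width* of an $N$-node network $G$, and the *expansion profile* of a finite or infinite network, are
$$BW(G)=\min_{|A|=\lfloor N/2\rfloor}|\partial A|,\qquad h_G(k)=\min_{1\le|A|\le k}\frac{|\partial A|}{|A|}.$$
The profile is nonincreasing in $k$. If each link offers its capacity in both directions, the bisection bandwidth is $2\,BW(G)$.

### 2.2 Meshes and wrap-arounds

**Definition 1.** A *$d$-dimensional mesh* $M$ is given by nonzero vectors $u_1,\dots,u_q$ that generate the group $\mathbb Z^d$, and by capacities $w_1,\dots,w_q>0$. It has a link $\{v,v+u_i\}$ of capacity $w_i$ for each $v\in\mathbb Z^d$ and each $i$. The *grid* is the mesh given by the standard basis with unit capacities.

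**Definition 2.** Let $\Gamma$ be an abelian group of order $N\ge2$, let $p:\mathbb Z^d\to\Gamma$ be a homomorphism, and put $s_i=p(u_i)$. The corresponding *wrap-around* of $M$ has a link $\{x,x+s_i\}$ of capacity $w_i$ for each $x\in\Gamma$ and each $i$. A *twisted torus* is a wrap-around of the grid. It is a *circulant* if $\Gamma$ is cyclic.

A wrap-around is connected exactly when $p$ is onto, and it is then the quotient of $M$ by $\ker p$. Any $s_1,\dots,s_d\in\Gamma$ define a twisted torus. Throughout, we write
$$n=N^{1/d}.$$

### 2.3 Boundaries and characters

For $A\subseteq\Gamma$ let $\delta_A(y)=|A\,\triangle\,(A+y)|$. The definition of the links and the triangle inequality give
$$|\partial A|=\sum_iw_i\,\delta_A(s_i),\qquad \delta_A(ty)\le t\,\delta_A(y)\quad(t=1,2,\dots).\tag{1}$$

A *character* is a homomorphism $\chi$ from $\Gamma$ to the complex unit circle. Put $P_\chi=|\sum_{x\in A}\chi(x)|^2/N$. By Parseval's identity,
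$$\sum_{\chi\ne1}P_\chi=\frac{|A|(N-|A|)}N,\qquad \delta_A(y)=2\sum_{\chi\neq1} P_\chi\,(1-\operatorname{Re}\chi(y)).\tag{2}$$

For $k\ge1$, the profile of the grid satisfies
$$2d\,k^{-1/d}\le h_{\rm grid}(k)\le4d\,k^{-1/d}.\tag{3}$$
The upper bound comes from a cube of side $\lfloor k^{1/d}\rfloor$. For the lower bound, let $B_1,\dots,B_d$ be the projections of a finite set $B$ along the axes. Then $|\partial B|\ge2\sum_i|B_i|$, and the Loomis–Whitney inequality [16] states that $\prod_i|B_i|\ge|B|^{d-1}$. Now apply the AM–GM inequality.

## 3 Bounds on the bisection width of wrap-arounds

In this section $G$ is any wrap-around of a mesh $M$.

### 3.1 Lower bound

For $\tau>0$, $r=e^{-2\tau}$ and $|z|=1$, define
$$\ell_\tau(z)=\ln\frac{|1-rz|^2}{(1-r)^2}=\ln\Big(1+\frac{|1-z|^2}{4\sinh^2\tau}\Big).$$
The series of the logarithm and of the Poisson kernel give
$$\ell_\tau(z)=2\sum_{t\ge1}\frac{r^t}t(1-\operatorname{Re}z^t),\qquad \sum_{t\in\mathbb Z}r^{|t|}z^t=\coth\tau\cdot e^{-\ell_\tau(z)}.\tag{4}$$

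**Theorem 1.** *For all $\tau_1,\dots,\tau_q>0$ and all $A\subseteq\Gamma$,*
$$|\partial A|\ge\frac{|A|(N-|A|)}N\;\min_{\chi\ne1}\sum_{i=1}^q2\tau_iw_i\,\ell_{\tau_i}(\chi(s_i)).$$

*Proof.* For $s\in\Gamma$ and $\tau>0$, equations (4), (2) and (1) give
$$\sum_{\chi\ne1}P_\chi\,\ell_\tau(\chi(s))=\sum_{t\ge1}\frac{r^t}t\,\delta_A(ts)\le\delta_A(s)\sum_{t\ge1}r^t=\frac{\delta_A(s)}{e^{2\tau}-1}\le\frac{\delta_A(s)}{2\tau}.$$
Take $s=s_i$ and $\tau=\tau_i$, multiply by $2\tau_iw_i$, and sum over $i$. The first identity in (2) finishes the proof. ∎

Comparing a set with its distant translates is a classical idea; see [19, 20]. The gain here comes from the weights $r^t/t$. By (4), $\exp(-\sum_i\ell_{\tau_i}(\chi(s_i)))$ is the Fourier transform of a random shift with independent two-sided geometric coordinates. In a well-chosen twisted torus, a shift of scale $n$ is uniform up to an error $e^{-\Omega(d)}$. Taking the logarithm turns this accuracy into a factor $d$.

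For small sets we compare $G$ directly with the infinite mesh.

**Lemma 1.** *Let $W\subset\mathbb Z^d$ be finite and nonempty, and suppose each node of $G$ has at most $\mu$ preimages in $W$. Then every nonempty $A\subseteq\Gamma$ satisfies*
$$\frac{|\partial A|}{|A|}+\frac{|\partial W|}{|W|}\ge h_M(\mu|A|).$$

*Proof.* For $x\in\Gamma$ let $B_x=\{v\in W:x+p(v)\in A\}$. Then $|B_x|\le\mu|A|$ and $\sum_x|B_x|=|W||A|$.

A link of type $i$ inside $W$ lies in $\partial B_x$ for exactly $\delta_A(s_i)$ values of $x$, and there are at most $|W|$ such links. A link leaving $W$ lies in $\partial B_x$ for exactly $|A|$ values of $x$. Hence
$$h_M(\mu|A|)\,|W||A|\le\sum_x|\partial B_x|\le|W||\partial A|+|A||\partial W|.\qquad∎$$

### 3.2 Upper bound

**Theorem 2.** *For every integer $1\le k\le N/2$ we have $h_G(k)\le h_M(k)$. Moreover, some set $A$ of exactly $k$ nodes satisfies*
$$|\partial A|\le2\sum_{t=1}^kh_M(t).$$

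*Proof.* Let $B\subset\mathbb Z^d$ attain $h_M(k)$, and put $f(y)=|B\cap p^{-1}(y)|$. The level sets $A_t=\{y:f(y)\ge t\}$, for $t\ge1$, have at most $k$ nodes, and $\sum_t|A_t|=|B|$. By the triangle inequality on each fibre of $p$,
$$\sum_t|\partial A_t|=\sum_iw_i\sum_y|f(y+s_i)-f(y)|\le|\partial B|.$$
Some nonempty level set therefore has ratio at most $h_M(k)$.

For the second claim, start with $A=\emptyset$. While $t=k-|A|$ is positive, choose a nonempty $X\subseteq\Gamma$ with $|X|\le t$ and $|\partial X|\le h_M(t)|X|$. Since $|A|\le N/2$, some translate of $X$ has $j\ge|X|/2$ nodes outside $A$. Add this translate to $A$. The boundary grows by at most
$$2j\,h_M(t)\le2\sum_{t'=t-j+1}^{t}h_M(t').$$
Summing over the steps gives the claim. ∎

## 4 Bisection width of twisted tori

### 4.1 A potential for the generators

For a twisted torus and a parameter $0<\kappa\le1$, put $\tau=\kappa/n$ and
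$$\Phi=\sum_{\chi\ne1}\exp\Big(-\sum_{i=1}^d\ell_\tau(\chi(s_i))\Big).$$
This is an analogue, for geometric noise, of the sum that defines the smoothing parameter of a lattice [18]. It controls cuts of all sizes.

**Lemma 2.** *Let $d\ge3$ and $\Phi\le\theta^d$, with $0<\theta<1$. Then every $A\subseteq\Gamma$ satisfies*
$$|\partial A|\ge2\kappa\ln(1/\theta)\cdot\frac dn\cdot\frac{|A|(N-|A|)}N.\tag{5}$$
*If $|A|\le N/2$, then also $|\partial A|\ge\frac1{18}\kappa(1-\theta)\,d\,|A|^{1-1/d}$.*

*Proof.* Each $\chi\ne1$ has $\sum_i\ell_\tau(\chi(s_i))\ge d\ln(1/\theta)$, so Theorem 1 gives (5).

Now let $1\le|A|\le N/2$ and $\gamma=|\partial A|/|A|$. By (5), $\gamma\ge\tau d(1-\theta)$. For $y\in\Gamma$, Fourier inversion and (4) give
$$\sum_{p(v)=y}r^{\|v\|_1}=\frac{\coth^d\tau}N\sum_\chi\overline{\chi(y)}\,e^{-\sum_i\ell_\tau(\chi(s_i))}\le\frac{\coth^d\tau}N(1+\Phi)\le2\Big(\frac2\kappa\Big)^d.$$
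The last step uses $\coth\tau\le1+1/\tau\le2/\tau$.

Let $W=\{-\rho,\dots,\rho\}^d$ with $\rho=\lfloor1/(2\tau)\rfloor$. On $W$ we have $r^{\|v\|_1}\ge e^{-d}$. Each node therefore has at most $2(2e/\kappa)^d\le(7/\kappa)^d$ preimages in $W$. Also
$$\frac{|\partial W|}{|W|}=\frac{2d}{2\rho+1}\le4\tau d\le\frac{4\gamma}{1-\theta}.$$
Lemma 1 and (3) yield $5\gamma/(1-\theta)\ge2d(\kappa/7)|A|^{-1/d}$, which implies the second claim. ∎

We bound $\Phi$ by averaging, as in the Minkowski–Hlawka theorem. Define
$$\sigma_d(\Gamma)=\Big(\sum_{\chi\ne1}\operatorname{ord}(\chi)^{-d}\Big)^{1/d}.$$

**Lemma 3.** *If $s_1,\dots,s_d$ are independent and uniform in $\Gamma$, then $\mathbb E\,\Phi\le(\kappa+\sigma_d(\Gamma))^d$.*

*Proof.* If $\chi$ has order $m$, then $\chi(s_i)$ is a uniform $m$-th root of unity. By (4),
$$\mathbb E\,e^{-\ell_\tau(\chi(s_i))}=\tanh\tau\sum_{m\mid t}r^{|t|}=\tanh\tau\,\coth(m\tau)\le\tau+\frac1m.\tag{6}$$
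Independence gives $\mathbb E\,\Phi\le\sum_{\chi\ne1}(\tau+1/\operatorname{ord}\chi)^d$. By the triangle inequality for the $d$-norm, this is at most $(\tau n+\sigma_d(\Gamma))^d$. ∎

### 4.2 Bounds on the bisection width of twisted tori

**Theorem 3.** *Let $d\ge3$ and $\sigma_d(\Gamma)\le1-\eta$, with $\eta>0$. For independent uniform generators, with probability at least $1-e^{-\eta d/3}$, every $A$ with $|A|\le N/2$ satisfies*
$$|\partial A|\ge\frac{\eta^2}{162}\,d\,|A|^{1-1/d}.$$
*One can take $\eta=1/4$ for every cyclic group. One can take $\eta=\varepsilon/4$ if $\Gamma$ is generated by at most $(1-\varepsilon)d$ elements and $\varepsilon d\ge4$.*

*Proof.* Take $\kappa=\eta/3$ and $\theta=1-\eta/3$. Lemma 3 gives $\mathbb E\,\Phi\le(1-2\eta/3)^d\le\theta^{2d}$. By Markov's inequality, $\Phi>\theta^d$ has probability at most $\theta^d\le e^{-\eta d/3}$. Apply Lemma 2.

A cyclic group has at most $\varphi(m)$ characters of order $m$, where $\varphi$ is Euler's function. Hence
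$$\sigma_d^3\le\sigma_3^3\le\sum_{m\ge2}\frac{\varphi(m)}{m^3}=\frac{\zeta(2)}{\zeta(3)}-1<\Big(\frac34\Big)^3.$$
In the last case there are at most $m^{(1-\varepsilon)d}$ characters of order $m$. Thus $\sigma_d^d\le\sum_{m\ge2}m^{-\varepsilon d}\le3\cdot2^{-\varepsilon d}\le2^{-\varepsilon d/2}$, and $2^{-\varepsilon/2}\le1-\varepsilon/4$. ∎

Some condition on the group is needed. Every generating $d$-tuple of $\mathbb Z_k^d$ gives the ordinary torus.

**Theorem 4.** *Let $N\ge2$ and $d\ge3$.*

1. *Some circulant with $N$ nodes and $d$ generators satisfies $|\partial A|\ge\frac d{2592}|A|^{1-1/d}$ for all $|A|\le N/2$.*
2. *Every $d$-dimensional twisted torus with $N$ nodes has, for each integer $1\le k\le N/2$, a set of exactly $k$ nodes with $|\partial A|\le12d\,k^{1-1/d}$.*

*In particular, the largest bisection width of such a twisted torus is $\Theta(dN^{1-1/d})$, with absolute constants.*

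*Proof.* Part 1 is Theorem 3 with $\eta=1/4$. Part 2 follows from Theorem 2 and (3), since $\sum_{t\le k}t^{-1/d}\le\frac32k^{1-1/d}$. ∎

The circulant in part 1 can be found by the component-by-component method used for lattice rules [21]. Choose the generators one at a time, each time minimizing the conditional expectation of $\Phi$. The equality in (6) gives the contribution of the generators not yet chosen. This takes $O(dN^2)$ operations on real numbers, and ends with $\Phi\le\mathbb E\,\Phi\le\theta^d$.

For prime $N$ the constant in the bisection bound is much better.

**Corollary 1.** *Let $N$ be prime and $N,d\to\infty$. With probability $1-o(1)$, a random circulant satisfies, for all $A$,*
$$|\partial A|\ge\Big(\frac2e-o(1)\Big)\frac dn\cdot\frac{|A|(N-|A|)}N.$$
*Its bisection width is then at least $(\frac1{2e}-o(1))\,dN^{1-1/d}$.*

*Proof.* Here $\sigma_d\le N^{1/d-1}=o(1)$. Take $\kappa=1/e$. By Lemma 3, $\Phi\le d(\kappa+\sigma_d)^d$ with probability at least $1-1/d$. Apply (5) with $\theta=1/e+o(1)$. ∎

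## 5 General meshes

In this section $M$ is a fixed mesh of dimension $d\ge2$. The error terms, and the meaning of "large", may depend on $M$.

### 5.1 Wire length

A matrix $T$ of determinant 1 lays out the nodes in $\mathbb R^d$ at one node per unit volume.

**Definition 3.** The *wire length* of $M$ is
$$\omega=\min_{\det T=1}\sum_{i=1}^qw_i\|Tu_i\|_2.$$

The sum is a norm on matrices, so the minimum is attained. For the grid, Hadamard's inequality and AM–GM give $\omega=d$, attained at $T=I$. With capacity $w_i$ in dimension $i$ they give $\omega=d(w_1\cdots w_d)^{1/d}$.

Fix a minimizer $T$, and put
$$\nu_i=\frac{Tu_i}{\|Tu_i\|_2},\qquad c_i=\frac d\omega\,w_i\|Tu_i\|_2 .$$
Let $H$ be symmetric with trace zero. Replacing $T$ by $e^{tH}T$ and differentiating at $t=0$ gives $\sum_ic_i\nu_i^{\mathsf T}H\nu_i=0$. Since $\sum_ic_i=d$, it follows that
$$\sum_ic_i\,\nu_i\nu_i^{\mathsf T}=I.\tag{7}$$

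Under (7), the Brascamp–Lieb inequality in Ball's form [5] states that
$$\int_{\mathbb R^d}\prod_if(\langle\xi,\nu_i\rangle)^{c_i}\,d\xi\le\Big(\int_{\mathbb R}f\Big)^d\tag{8}$$
for every integrable $f\ge0$. This choice of coordinates is known as Lewis position. Combining it with (8) to bound volumes is Ball's method.

Let $b_d$ be the volume of the Euclidean unit ball, and let $E_\rho=\{v\in\mathbb Z^d:\|Tv\|_2\le\rho\}$.

**Lemma 4.** *As $\rho\to\infty$, $|E_\rho|=(1+o(1))\,b_d\rho^d$ and $|\partial E_\rho|\le(2\sqrt e+o(1))\,\omega\,|E_\rho|^{1-1/d}$.*

*Proof.* The first claim is the usual lattice point count.

By convexity, each coset of $\mathbb Zu_i$ that meets $E_\rho$ contributes two links of type $i$ to the boundary. Let $g_i$ be the greatest common divisor of the entries of $u_i$. The orthogonal projection of $T\mathbb Z^d$ along $Tu_i$ is a lattice of covolume $g_i/\|Tu_i\|_2$, and each of its points corresponds to $g_i$ cosets. Therefore
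$$|\partial E_\rho|\le(2+o(1))\,\omega\, b_{d-1}\rho^{d-1}.$$

Log-convexity of the gamma function gives $b_{d-1}/b_d\le\sqrt{(d+1)/(2\pi)}$. Stirling's bound gives $b_d\le(2\pi e/d)^{d/2}/\sqrt{\pi d}$. Since $(1+1/d)^d\le\pi d$, these imply $b_{d-1}\le\sqrt e\,b_d^{1-1/d}$. ∎

### 5.2 Bounds on the bisection width of general wrap-arounds

We begin with the lower bound.

**Lemma 5.** *Fix $0<\kappa<1/e$. For all large primes $N$ there is a wrap-around on $\mathbb Z_N$ such that*

1. *every set $A$ satisfies $|\partial A|\ge\frac{2\kappa\omega}n\cdot\frac{|A|(N-|A|)}N$, and*
2. *$p$ is injective on $E_\rho$, where $b_d\rho^d=0.49^dN$.*

*Proof.* Let $p(v)=\langle g,v\rangle\bmod N$, with $g$ uniform in $\mathbb Z_N^d$. We show that each property fails with probability less than $1/2$.

Put $\tau_i=\kappa\|Tu_i\|_2/n$, so that $2\tau_iw_i=2\kappa\omega c_i/(dn)$. Call $\alpha\in\mathbb R^d/\mathbb Z^d$ *bad* if
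$$\sum_ic_i\ln\Big(1+\frac{\sin^2\pi\langle\alpha,u_i\rangle}{\sinh^2\tau_i}\Big)\le d.\tag{9}$$
By Theorem 1, property 1 holds if $jg/N$ is not bad for any $j\ne0$ in $\mathbb Z_N$.

If $\alpha$ is bad, each term of (9) is bounded, so each $\langle\alpha,u_i\rangle$ is within $O(1/n)$ of an integer. The $u_i$ generate $\mathbb Z^d$, so $\alpha$ has a representative $T^{\mathsf T}\xi/n$ with $\xi$ bounded independently of $N$. Uniformly for bounded $\xi$, the left side of (9) converges to
$$L(\xi)=\sum_ic_i\ln\big(1+\pi^2\langle\xi,\nu_i\rangle^2/\kappa^2\big).$$
The set $K=\{\xi:L(\xi)\le d\}$ is compact. By (8),
$$\operatorname{vol}K\le e^d\int e^{-L(\xi)}\,d\xi\le e^d\Big(\int_{\mathbb R}\frac{dx}{1+\pi^2x^2/\kappa^2}\Big)^d=(e\kappa)^d.$$

The points $\alpha\in N^{-1}\mathbb Z^d$ correspond to the lattice $(n/N)T^{-\mathsf T}\mathbb Z^d$ of values of $\xi$. This lattice has covolume $N^{1-d}$, and its spacing tends to zero because $d\ge2$. For large $N$, the values of $\xi$ that represent bad points lie in any prescribed neighbourhood of $K$. So at most $((e\kappa)^d+o(1))N^{d-1}$ of the $N^d$ points of $N^{-1}\mathbb Z^d/\mathbb Z^d$ are bad.

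For $j\ne0$, the point $jg/N$ is uniform among these $N^d$ points. The values $j$ and $-j$ give the same event. Hence property 1 fails with probability at most $\frac12(e\kappa)^d+o(1)$.

If property 2 fails, then $p(v)=0$ for some nonzero $v\in E_{2\rho}$. There are $(0.98^d+o(1))N$ candidates, in pairs $\pm v$. Their entries are $o(N)$, so each is nonzero modulo $N$ and lies in the kernel with probability $1/N$. The failure probability is at most $\frac12\,0.98^d+o(1)$. ∎

For the upper bound, let $N$ be an odd prime, and write $|y|$ for the distance from $y$ to $0$ on the cycle $\mathbb Z_N$. For $j\ne0$, the set $\{x:jx\in\{1,\dots,(N-1)/2\}\}$ is one side of a bisection, which we call a *flat cut*. Its boundary is $2\sum_iw_i|js_i|$. Let $F(G)$ be the minimum of this value over $j\ne0$.

**Lemma 6.** *For large $N$, every $N$-node wrap-around has $BW(G)\le10\,\omega N^{1-1/d}$. If $N$ is also prime, then*
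$$BW(G)\le F(G)\le2\omega N^{1-1/d}.$$
*For the grid, the latter holds for every odd prime $N$.*

*Proof.* Lemma 4 gives $h_M(t)\le(2\sqrt e+o(1))\,\omega t^{-1/d}$ as $t\to\infty$. By Theorem 2,
$$BW(G)\le(4\sqrt e+o(1))\,\omega\,\frac{(N/2)^{1-1/d}}{1-1/d}\le(4\sqrt{2e}+o(1))\,\omega N^{1-1/d},$$
and $4\sqrt{2e}<10$.

Now let $N$ be prime and $p(v)=\langle g,v\rangle\bmod N$. We may assume that $g\ne0$. The lattice $\mathbb Z^d+\mathbb Z\,g/N$ has covolume $1/N$. By Minkowski's theorem it contains a nonzero $\alpha=T^{\mathsf T}\xi$ with $\|\xi\|_\infty\le1/n$. We have $\alpha\notin\mathbb Z^d$ when $N$ is large, and always when $T=I$. Thus $\alpha\equiv jg/N$ for some $j\ne0$. By Cauchy–Schwarz and (7),
$$\frac1N\sum_iw_i|js_i|\le\sum_iw_i|\langle\alpha,u_i\rangle|=\frac\omega d\sum_ic_i|\langle\xi,\nu_i\rangle|\le\frac\omega{\sqrt d}\|\xi\|_2\le\frac\omega n.\qquad∎$$

**Theorem 5.** *Let $M$ be a fixed mesh of dimension $d\ge2$. For every large enough prime $N$ there is an $N$-node wrap-around $G$ with*
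$$BW(G)\ge\Big(\frac1{2e}-o(1)\Big)\omega N^{1-1/d}\qquad\text{and}\qquad h_G(k)\ge\frac{h_M(k)}{20}\quad(1\le k\le N/2).$$
*Every wrap-around $G'$ with this many nodes has $BW(G')\le2\omega N^{1-1/d}$, and $h_{G'}(k)\le h_M(k)$ for $1\le k\le N/2$.*

*Proof.* The upper bounds are Lemma 6 and Theorem 2. Apply Lemma 5, letting $\kappa\ge0.36$ tend to $1/e$ slowly enough. Property 1 gives the bisection bound.

For $1\le|A|\le N/2$, property 1 also gives $\gamma:=|\partial A|/|A|\ge0.36\,\omega/n$. By Lemma 4, the set in property 2 satisfies
$$\frac{|\partial E_\rho|}{|E_\rho|}\le\Big(\frac{2\sqrt e}{0.49}+o(1)\Big)\frac\omega n\le6.8\,\frac\omega n\le19\gamma.$$
Lemma 1 with $\mu=1$ yields $20\gamma\ge h_M(|A|)$. ∎

For the grid, Theorem 5 already improves on the cubic torus for each fixed $d\ge11$ and all large primes $N$, since $d/(2e)>2$.

## 6 Congestion and flat cuts

For the product torus, a congestion bound meets a cut along coordinate hyperplanes [3]. We now show that the analogous tools are not tight for twisted tori.

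### 6.1 Congestion

Suppose one unit of traffic is routed between each pair of nodes, with maximum link load $C$. Then $BW(G)\ge\lfloor N^2/4\rfloor/C$. The following standard volume argument limits this bound.

**Lemma 7.** *In every connected twisted torus, every such routing has $C\ge N\big(\frac n{4e}-\frac18\big)$.*

*Proof.* Choose a preimage of least $\ell_1$ norm for each node. Let $\bar D$ be the mean of these norms, which is the mean distance from $0$. The unit cubes centred at the chosen preimages have total volume $N$. On their union, the mean $m$ of $\|x\|_1$ is at most $\bar D+d/4$.

With $\beta=n/(2e)$, Jensen's inequality gives
$$Ne^{-m/\beta}\le\int_{\mathbb R^d}e^{-\|x\|_1/\beta}\,dx=Ne^{-d}.$$
Hence $\bar D\ge d(\beta-1/4)$. The total load is at least $N^2\bar D/2$, and there are $dN$ links. ∎

For $N\ge3^d$, congestion therefore never certifies more than $5N^{1-1/d}$. The factor $d$ gained in bisection width is thus not a gain in all-to-all throughput. On the networks of Theorem 4(1) with $N\ge3^d$, the bisection width overestimates that throughput by a factor $\Omega(d)$.

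### 6.2 Flat cuts

The usual slab can be beaten in three dimensions. Consider the $12\times24\times24$ twisted torus on $\mathbb Z_{24}^3/\langle(12,12,12)\rangle$. The slab $x_1+x_2\in\{0,\dots,11\}$ cuts $1152$ links.

In $\mathbb Z_{24}^3$, take a $15\times15\times16$ box and its translate by $(12,12,12)$. They meet in eight boxes of size $3\times3\times4$. Their union has $7200-288=24^3/2$ nodes, and its boundary is at most $2\cdot1410-8\cdot66=2292$. It descends to a bisection with at most $1146$ links.

In high dimension such a saving is typical.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. If $d\to\infty$ and $N\ge d^d$ is prime, then a random circulant satisfies $BW(G)\le(1-c_0)F(G)$ with probability $1-o(1)$.*

*Proof.* We first exclude very uneven flat cuts. Fix $j\ne0$ and put $y_i=n|js_i|/N$. Since $e^{-y}y^{-1/2}$ is decreasing,
$$\mathbb E\big[e^{-y_i}y_i^{-1/2};\,y_i>0\big]\le\frac2n\int_0^\infty e^{-y}y^{-1/2}\,dy=\frac{2\sqrt\pi}n.$$
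Suppose that all $y_i>0$, $\sum_iy_i\le d$ and $\prod_iy_i<100^{-d}$. Then $\prod_ie^{1-y_i}(100y_i)^{-1/2}>1$. By Markov's inequality, this happens for some $j$ with probability at most $(e\sqrt\pi/5)^d=o(1)$. Also, all $s_i$ are nonzero with probability at least $1-d/N$.

Let $j$ attain $F(G)$. After multiplying the node labels by $j$ and changing signs, the generators are the integers $a_i=|js_i|$. Put $S=\sum_ia_i=F(G)/2$. By Lemma 6 and the preceding estimate, with probability $1-o(1)$ we have
$$S\le\frac{dN}n\le N,\qquad \prod_ia_i\ge\Big(\frac N{100n}\Big)^d.\tag{10}$$
Assume (10) and the conclusion of Corollary 1.

For $y\in\mathbb Z_N$ and integers $t$, define
$$f(y)=\min\{\langle a,v\rangle:v\in\mathbb Z_{\ge0}^d,\ \langle a,v\rangle\equiv y \pmod N\},\qquad U_t=\{y:f(y)<t\}.$$
Since $f(y+a_i)\le f(y)+a_i$, we have $\delta_{U_t}(a_i)\le2\,|\{y:t-a_i\le f(y)<t\}|$.

The values of $f$ are distinct modulo $N$. The disjoint intervals $[t-a_i,t)$ and $[t-N-a_i,t-N)$ cover the same $a_i$ residues, so together they contain at most $a_i$ values of $f$. Hence
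$$|\partial U_t|+|\partial U_{t-N}|\le2S=F(G).\tag{11}$$
As $f$ is injective, we can choose $t$ with $|U_t|=(N-1)/2$. It remains to show that $U_{t-N}$ is large.

For each $y$, choose the lexicographically first vector attaining $f(y)$. These vectors form a set $D$, a weighted form of the distance diagrams used for circulants (compare [11]). If $v\in D$ and $0\le v'\le v$, then $v'\in D$, since replacing $v'$ by a better vector would improve $v$. Thus $\tilde D=D+[0,1)^d$ is closed under multiplication by scalars in $[0,1]$.

Let $V(z)=\operatorname{vol}\{x\in\tilde D:\langle a,x\rangle<z\}$. Then $V(z)/z^d$ is nonincreasing for $z>0$. For integers $z>0$,
$$V(z)\le|U_z|\le V(z+S)\le\frac{(z+S)^d}{d!\prod_ia_i}.$$
Taking $z=t$, and using (10) and $d!\ge(d/e)^d$, we get $t+S\ge dN/400$. For large $d$ it follows that
$$|U_{t-N}|\ge\Big(\frac{t-N}{t+S}\Big)^d|U_t|\ge\Big(1-\frac{800}d\Big)^d\,\frac{N-1}2\ge\frac{e^{-800}}3N.$$
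Since $|U_{t-N}|\le N/2$, Corollary 1 gives $|\partial U_{t-N}|\ge e^{-800}dN/(9n)\ge e^{-800}F(G)/18$. By (11), the theorem holds with $c_0=e^{-800}/18$. ∎

The constant obtained is tiny. Its significance is that flat cuts do not give the leading constant of the bisection width.

## 7 Conclusions

For all $N\ge2$ and $d\ge3$, the largest bisection width of a twisted torus has order $dN^{1-1/d}$. A single circulant attains the optimal order at every set size up to $N/2$. For any fixed mesh of dimension $d\ge2$ and all large prime sizes, a suitable wrap-around loses at most a factor $20$ in expansion. Its bisection width is then determined, up to an absolute factor, by the wire length of the mesh.

The leading constant remains open, even for random circulants, and Theorem 6 shows that finding it requires cuts that are not flat. The best twist in dimension three is also unknown. Finally, it would be useful to have generators in closed form that attain the bound of Theorem 4.
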